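\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[title]{appendix}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}_n}
\newcommand{\dHSIC}{\mathrm{dHSIC}}
\newcommand{\test}{\phi_{\mathrm{dpdHSIC}}}

\begin{document}

\title{\bf A Short Proof of Minimax Optimality for the\\ Differentially Private Joint Independence Test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Joint independence of several random vectors can be tested under differential privacy by adding Laplace noise to a permutation test based on the $d$-variable Hilbert--Schmidt independence criterion (dHSIC). \citet{Liu} showed that this test attains the minimax separation rate in the dHSIC metric. Their proof rests on a concentration inequality for high-order permuted U-statistics. We give a short proof in which the statistic is treated as a norm throughout. Changing one entry of the data array moves this norm by $O(1/n)$, and the rows of a permuted array are negatively correlated in feature space. One application of McDiarmid's inequality and one of Markov's inequality then yield the separation rate, including its logarithmic dependence on both error probabilities. The constant is explicit, and the result holds for every number of permutations at which the test can reject. We also give short proofs of privacy, validity, consistency and the minimax lower bound.
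\end{abstract}

\section{Introduction}

Deciding whether $d\ge2$ random vectors are jointly independent is a basic step in checking causal models and in independent component analysis. Building on the two-variable criterion of \citet{Gretton}, \citet{Pfister} measured joint dependence by dHSIC, a kernel distance between a distribution and the product of its marginals. They proved that the resulting permutation test is valid and asked whether it is consistent. \citet{Rindt} answered this question affirmatively, without a rate.

When the records are confidential, one may also require the decision to be differentially private (DP) in the sense of \citet{Dwork}. \citet{KimSchrab} introduced a private permutation calibration and established its optimality for two-sample and two-variable independence testing. \citet{Liu} combined this calibration with dHSIC to obtain the dpdHSIC test. Their main theorem \citep[Theorem~4.1]{Liu} states that, at level $\alpha$ and under $(\epsilon,\delta)$-DP, the test has power at least $1-\beta$ whenever dHSIC exceeds a constant multiple of
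\begin{equation}\label{eq_rate}
\max\bigg\{\sqrt{\frac{L}{n}},\ \frac{L}{n\xi}\bigg\},\qquad
L:=\max\Big\{\log\frac1\alpha,\log\frac1\beta\Big\},\qquad
\xi:=\epsilon+\log\frac1{1-\delta}.
\end{equation}
Together with the privacy and validity of the test (their Theorem~3.1) and a lower bound (their Theorem~4.2), this gives minimax optimality in all privacy regimes for fixed $\alpha$ and $\beta$.

Their proof is the only one we know for general $d$. It compares the squared permuted statistic with a U-statistic of order $2d+2$, and expands the latter over all pairs of proper subsets of $\{1,\dots,d\}$. The sample is split into $d+1$ blocks and $d$ families of random signs are introduced. Each piece is bounded by the Hanson--Wright argument, and the pieces are recombined by H\"older's inequality. A separate symmetrization and induction control the unpermuted statistic, and a quantile comparison from \citet{KimSchrab} accounts for the finite number of permutations. The earlier proof for $d=2$ also passes through permuted U-statistics \citep{KBW,KimSchrab}.

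In this paper we prove the theorem without any of these steps. The only concentration result we cite is McDiarmid's inequality for independent variables, which the original proof also needs. The simplification has three parts.
\begin{itemize}
\item \textbf{One Estimate for Privacy and Concentration.} We bound the effect of changing one entry of the $n\times d$ data array. An individual owns $d$ entries, and each of the independent choices that generate a random permutation affects at most three. Hence the estimate that gives privacy also shows that the gap between the observed and the permuted statistic is concentrated. A few lines of computation bound the mean of this gap.
\item \textbf{Uniform Power without Quantiles.} Markov's inequality, applied to the number of permuted statistics that reach the observed one, completes the proof. It also relaxes the condition $B\ge6\alpha^{-1}\log(2/\beta)$ on the number of permutations to the necessary condition $B\ge\alpha^{-1}-1$.
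\item \textbf{A Lower Bound from Parity.} We use an alternative for which dHSIC is the norm of a single elementary tensor, so that it can be read off directly.
\end{itemize}

The ingredients have precedents. Concentration of Lipschitz functions of a random permutation goes back to \citet{Maurey}. \citet{Tran} combined an inequality of this type with a bound on the mean to analyze a sliced Wasserstein two-sample test, and this is the closest strategy to ours that we know. \citet{Rindt} obtained consistency from Markov's inequality and the convergence to zero of the mean of the permuted dHSIC, which they proved by counting repeated indices. For $d=2$, finite-sample bounds on the permuted statistic are also used by \citet[Appendix~A]{Sutherland}. Our covariance computation is a kernel analogue of the variance reduction argument for Latin hypercube sampling \citep{McKay}. Power guarantees for all $B\ge\alpha^{-1}-1$ were given by \citet{Domingo} for non-private two-sample and two-variable independence tests.

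Section~\ref{sec_setup} recalls the statistic and the test. Section~\ref{sec_dp} states the one-entry estimate and the basic properties of the test, Section~\ref{sec_power} states the upper and lower bounds, and Section~\ref{sec_disc} concludes. Complete proofs are in the Appendix.

\emph{Notations.} We write $[n]:=\{1,\dots,n\}$, and a superscript $j\in[d]$ labels a coordinate. A dataset is an $n\times d$ array $x=(x_i^j)$ with one row per individual. Two arrays are \emph{neighbors} if they differ in at most one row. For a $d$-tuple $\pi=(\pi^1,\dots,\pi^d)$ of permutations of $[n]$, the array $x^\pi$ has entries $x^j_{\pi^j(i)}$. We call $\pi$ \emph{uniform} if its components are independent and uniformly distributed. The symbols $L$ and $\xi$ are as in \eqref{eq_rate}, with $1/\xi:=0$ when $\delta=1$.

\section{Joint Independence Testing with dHSIC}\label{sec_setup}

\subsection{The Statistic as a Norm}

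Let $d\ge2$ and $n\ge1$. The data $\X=(X_i^j)$ have i.i.d.\ rows with law $P$ on a product $\mathbb X^1\times\dots\times\mathbb X^d$ of separable spaces. Writing $P^\otimes$ for the product of the marginals of $P$, we test $H_0:P=P^\otimes$.

Let $k^j$ be a continuous positive semi-definite kernel on $\mathbb X^j$, with feature map $\psi^j(y):=k^j(y,\cdot)$. Except in the lower bound, we assume, as \citet{Liu} do, that
\begin{equation}\label{eq_bounded}
0\le k^j(y,y')\le K^j\qquad\text{for all }y,y'\in\mathbb X^j\text{ and }j\in[d],
\end{equation}
and we put $K_0:=\prod_jK^j>0$. A probability measure $Q$ on the product space has the mean embedding $\mu(Q):=\E_Q\bigotimes_j\psi^j(X^j)$ in the Hilbert tensor product of the feature spaces. The population and empirical criteria are
\[
\dHSIC(P):=\|\mu(P)-\mu(P^\otimes)\|\qquad\text{and}\qquad T(x):=\|F(x)\|,
\]
where
\begin{equation}\label{eq_F}
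F(x):=\frac1n\sum_{i=1}^n\bigotimes_{j=1}^d\psi^j(x_i^j)-\bigotimes_{j=1}^d\bar\psi^j,
\qquad \bar\psi^j:=\frac1n\sum_{i=1}^n\psi^j(x_i^j).
\end{equation}
By the reproducing property, these norms equal the suprema over the unit ball that define the criteria in \citet[(2.2) and (2.3)]{Liu}. If the product kernel is characteristic, then $\dHSIC(P)>0$ under every alternative.

\subsection{The Private Permutation Test}

Draw uniform tuples $\pi_1,\dots,\pi_B$ and standard Laplace variables $\zeta_0,\dots,\zeta_B$, independently of each other and of the data. With $\pi_0$ the identity, set
\[
M_i:=T(\X^{\pi_i})+b\zeta_i,\qquad b:=\frac{4d\sqrt{K_0}}{n\xi},\qquad
N:=\#\{i\in[B]:M_i\ge M_0\}.
\]
For $\alpha\in(0,1)$, the dpdHSIC test rejects when $(N+1)/(B+1)\le\alpha$. Equivalently,
\begin{equation}\label{eq_test}
\test=\mathbf 1(N<m),\qquad m:=\lfloor\alpha(B+1)\rfloor.
\end{equation}
If $B<\alpha^{-1}-1$, then $m=0$ and the test never rejects. The case $\delta=1$ is the non-private permutation test.

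\section{Properties of Differentially Private dHSIC}\label{sec_dp}

Privacy concerns the change of a whole row. It is easier, and more useful for the power analysis, to change one entry at a time.

\begin{proposition}[One-entry Sensitivity]\label{prop_sen}
Under \eqref{eq_bounded}, if two arrays $x$ and $\tilde x$ differ in at most $r$ entries, then
\[
|T(x)-T(\tilde x)|\le\frac{2r\sqrt{K_0}}{n}.
\]
\end{proposition}

If $x$ and $\tilde x$ are neighbors, then $x^\pi$ and $\tilde x^\pi$ differ in at most $d$ entries for every $\pi$. The case $r=d$ therefore gives the sensitivity bound of \citet[Proposition~3.1]{Liu}. The tensor factorization in our proof also appears in theirs; restricting to one entry removes the induction and the index bookkeeping that precede it there.

\begin{theorem}[Privacy, Validity and Consistency]\label{th_prop}
Suppose that \eqref{eq_bounded} holds and fix $\alpha\in(0,1)$.\\
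(i) (Privacy) The test $\test$ is $(\epsilon,\delta)$-DP for all $\epsilon>0$ and $\delta\in[0,1)$.\\
(ii) (Validity) Under $H_0$, we have $\E_P[\test]\le\alpha$ for all $n$ and $B$.\\
(iii) (Consistency) Fix $P$ with $\dHSIC(P)>0$, and let $\epsilon$, $\delta$ and $B\ge\alpha^{-1}-1$ depend on $n$. If $n\xi\to\infty$, then $\E_P[\test]\to1$ as $n\to\infty$.
\end{theorem}

For (i) we follow \citet{KimSchrab}, whose choice of $\xi$ comes from \citet{Holohan}. Part (ii) is the standard exchangeability argument \citep{Hemerik}. Both are included for completeness. Part (iii) is a corollary of the uniform result below.

\section{Uniform Power and Minimax Optimality}\label{sec_power}

\subsection{Upper Bound in dHSIC Metric}

For a test $\phi$, let $R(\phi,\rho):=\sup\{\E_P[1-\phi]:\dHSIC(P)\ge\rho\}$ be its worst type II error at separation $\rho$, taken to be $0$ if there is no such $P$. Its minimum separation is $\rho_\phi:=\inf\{\rho>0:R(\phi,\rho)\le\beta\}$.

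\begin{theorem}[Minimum Separation]\label{th_upper}
Suppose that \eqref{eq_bounded} holds. Let $\alpha\in(0,1)$, $\beta\in(0,1-\alpha)$, $\epsilon>0$, $\delta\in[0,1]$ and $B\ge\alpha^{-1}-1$. Then $\E_P[1-\test]\le\beta$ whenever
\begin{equation}\label{eq_signal}
\dHSIC(P)\ge d\sqrt{K_0}\,\bigg(6\sqrt{\frac un}+\frac{8u}{n\xi}\bigg),\qquad u:=\log\frac4{\alpha\beta}.
\end{equation}
In particular,
\begin{equation}\label{eq_upper}
\rho_{\test}\le44\,d\sqrt{K_0}\,\max\bigg\{\sqrt{\frac Ln},\ \frac L{n\xi}\bigg\}.
\end{equation}
\end{theorem}

Since $6\alpha^{-1}\log(2/\beta)>\alpha^{-1}$, this contains Theorem~4.1 of \citet{Liu}. Their constant $C_K$, an unspecified function of the $d$-tuple $(K^1,\dots,K^d)$, can be taken to be $44d\sqrt{K_0}$.

The proof studies the single random variable $W:=T(\X)-T(\X^{\pi_1})$. Its mean is at least $\dHSIC(P)-O(n^{-1/2})$, and it has Gaussian tails on the scale $n^{-1/2}$, jointly over the data and the permutations. This makes $\PP(M_1\ge M_0)$ exponentially small. Passing from one permutation to $B$ of them by Markov's inequality loses a factor $2/\alpha$, which only adds $\log(2/\alpha)$ to the required exponent.

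\subsection{Lower Bound in dHSIC Metric}

Let $\Phi$ be the class of $(\epsilon,\delta)$-DP tests whose type I error is at most $\alpha$ under every product distribution. The minimax separation is $\rho^*:=\inf\{\rho>0:\inf_{\phi\in\Phi}R(\phi,\rho)\le\beta\}$.

\begin{theorem}[Minimax Separation]\label{th_lower}
Let $\alpha,\beta>0$ with $\alpha+\beta<1/2$, and let $\epsilon>0$ and $\delta\in[0,1)$. For each $j\in[d]$, suppose that $\mathbb X^j=\mathbb R^{p_j}$, that $k^j(y,y')=\kappa^j(y-y')$, and that $\kappa^j(0)-\kappa^j(x_0^j)\ge\eta^j>0$ for some $x_0^j$. Then
\[
\rho^*\ge\bigg(2^{-d-1}\prod_{j=1}^d\eta^j\bigg)^{1/2}
\max\bigg\{\min\bigg\{\sqrt{\frac{\log(1/\alpha)}n},1\bigg\},\ \min\bigg\{\frac1{n\xi},1\bigg\}\bigg\}.
\]
\end{theorem}

This contains Theorem~4.2 of \citet{Liu}, which has the smaller quantity $\log(1/(\alpha+\beta))$ in place of $\log(1/\alpha)$. Like theirs, the proof uses the two-point method of \citet{LeCam} and the coupling idea of \citet{Acharya}. Our alternative comes from the classical example of random signs with a biased product.

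No distribution has dHSIC above $\sqrt{2K_0}$, by \eqref{eq_diam} below, so \eqref{eq_upper} can be truncated at this value. Thus, for fixed $\alpha$ and $\beta$ and under the assumptions of both theorems, the two bounds agree up to a constant for all $n$, $\epsilon$ and $\delta$.

\section{Conclusion and Discussion}\label{sec_disc}

The uniform power of dpdHSIC follows from the estimate that makes it private, together with two bounds on expectations. The same tools recover the inequality for the permuted statistic that is the main technical step of \citet[Lemma~F.7]{Liu}, although we do not need it. Indeed, for a fixed array $x$ and uniform $\pi$, Proposition~\ref{prop_sen} and Lemmas~\ref{le_mcd}, \ref{le_mean}(i) and~\ref{le_shuffle} give
\[
\PP\Big(T(x^\pi)\ge\big(1+\sqrt{18dt}\,\big)\sqrt{K_0/n}\Big)\le e^{-t}\qquad\text{for all }t>0.
\]
\citet{Liu} also study the bootstrap, a U-statistic version of the test, and separation in the $L_2$ metric. Those are separate results, and we do not revisit them.

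\begin{appendices}

\section{Overview of Appendix}

Appendix~\ref{app_pre} records the background facts. Appendix~\ref{app_proofs} proves the results in the order in which they were stated, and Appendix~\ref{app_lemmas} proves two lemmas. The proof of the main result, Theorem~\ref{th_upper}, consists of Appendices~\ref{app_sen}, \ref{app_upper} and~\ref{app_lemmas}.

\section{Preliminaries}\label{app_pre}

A randomized test $\phi$ is \emph{$(\epsilon,\delta)$-DP} if $\PP(\phi(x)=a)\le e^\epsilon\,\PP(\phi(\tilde x)=a)+\delta$ for $a\in\{0,1\}$ and all neighbors $x,\tilde x$. \citet{Liu} require this conditionally on auxiliary variables independent of the data, here the permutations. We prove privacy in that stronger form, while the lower bound uses only the unconditional inequality.

The inner product $\langle\mu(Q),\mu(Q')\rangle$ is the integral of the product kernel against $Q\otimes Q'$. Under \eqref{eq_bounded} it lies in $[0,K_0]$ for all probability measures $Q$ and $Q'$, and therefore
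\begin{equation}\label{eq_diam}
\|\mu(Q)-\mu(Q')\|\le\sqrt{2K_0}.
\end{equation}
The same holds on any subset of the coordinates, with $K_0$ replaced by the corresponding product of the $K^j$.

\begin{lemma}[\citealp{McDiarmid}]\label{le_mcd}
Let $W$ be a real measurable function of finitely many independent random variables. If changing the $l$th variable alone changes $W$ by at most $c_l$, then for every $t\ge0$, each of $\PP(W\le\E W-t)$ and $\PP(W\ge\E W+t)$ is at most $\exp(-2t^2/\sum_lc_l^2)$.
\end{lemma}

\section{Technical Proofs}\label{app_proofs}

\subsection{Proof for Proposition~\ref{prop_sen}}\label{app_sen}

\begin{proof}
By the triangle inequality it suffices to treat $r=1$. After relabeling the columns, the arrays differ only in entry $(i,1)$. Then \eqref{eq_F} gives
\[
F(x)-F(\tilde x)=\frac1n\Big(\psi^1(x_i^1)-\psi^1(\tilde x_i^1)\Big)\otimes
\bigg(\bigotimes_{j\ge2}\psi^j(x_i^j)-\bigotimes_{j\ge2}\bar\psi^j\bigg).
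\]
Each bracket is a difference of mean embeddings of two probability measures. By \eqref{eq_diam}, their norms are at most $\sqrt{2K^1}$ and $\sqrt{2K_0/K^1}$. Hence $|T(x)-T(\tilde x)|\le\|F(x)-F(\tilde x)\|\le2\sqrt{K_0}/n$.
\end{proof}

\subsection{Proof for Theorem~\ref{th_prop}}

\begin{proof}
The case $m=0$ of (i) and (ii) is trivial, so let $1\le m\le B$.

(i) Condition on the permutations and on $\zeta_1,\dots,\zeta_B$. On input $x$, let $q(x)$ be the $m$th largest of $M_1,\dots,M_B$. By \eqref{eq_test}, the test rejects exactly when $\zeta_0>(q(x)-T(x))/b$. By Proposition~\ref{prop_sen}, passing to a neighbor changes $T(x)$ and every $M_i$, and hence $q(x)$, by at most $2d\sqrt{K_0}/n=b\xi/2$. The threshold for $\zeta_0$ thus moves by at most $\xi$. Such a shift changes the Laplace density by a factor of at most $e^\xi=e^\epsilon/(1-\delta)$. The probabilities $p$ and $\tilde p$ of either decision on the two inputs therefore satisfy $p\le(1-\delta)p+\delta\le e^\epsilon\tilde p+\delta$. Now average over $\zeta_1,\dots,\zeta_B$.

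(ii) Let $\sigma$ be a further independent uniform tuple. Under $H_0$, the array $\X^\sigma$ has the law of $\X$, so running the test on $\X^\sigma$ leaves the law of $(M_0,\dots,M_B)$ unchanged. Doing so replaces $\pi_0,\dots,\pi_B$ by $\sigma,\sigma\circ\pi_1,\dots,\sigma\circ\pi_B$, which are i.i.d. Hence $(M_0,\dots,M_B)$ is exchangeable. Call $i\in\{0,\dots,B\}$ extreme if $\#\{0\le l\le B:M_l\ge M_i\}\le m$. There are at most $m$ extreme indices, because the one with the smallest $M_i$ counts all of them. The test rejects exactly when $0$ is extreme, which has probability at most $m/(B+1)\le\alpha$.

(iii) For each fixed $\beta\in(0,1-\alpha)$, the right side of \eqref{eq_signal} tends to zero. By Theorem~\ref{th_upper}, whose proof does not use the present theorem, the power is eventually at least $1-\beta$.
\end{proof}

\subsection{Proof for Theorem~\ref{th_upper}}\label{app_upper}

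\begin{proof}
Let $W:=T(\X)-T(\X^{\pi_1})$. Condition \eqref{eq_signal} reads $\dHSIC(P)\ge6d\sqrt{K_0u/n}+2bu$.

\textbf{Step 1 (Bounding the gap).} Apply Lemma~\ref{le_mean}(ii) to the first term of $W$, and Lemma~\ref{le_mean}(i), conditionally on $\X$, to the second. As $u\ge1$ and $d+1\le3d/2$, we get
\[
\E W\ge\dHSIC(P)-(d+1)\sqrt{K_0/n}\ge2bu+\tfrac92\,d\sqrt{K_0u/n}.
\]
Generate each of the $d$ components of $\pi_1$ as in Lemma~\ref{le_shuffle}. Then $W$ is a function of $n+nd$ independent variables: the $n$ rows of $\X$ and $nd$ swap indices. Changing a row alters at most $d$ entries in each of $\X$ and $\X^{\pi_1}$. Changing a swap index alters at most three entries of $\X^{\pi_1}$ and none of $\X$. By Proposition~\ref{prop_sen}, Lemma~\ref{le_mcd} applies with
\[
\sum_lc_l^2=n\bigg(\frac{4d\sqrt{K_0}}n\bigg)^2+nd\bigg(\frac{6\sqrt{K_0}}n\bigg)^2\le\frac{34d^2K_0}n.
\]
Since $2(9/2)^2>34$, it gives $\PP(W\le2bu)\le e^{-u}$.

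\textbf{Step 2 (Counting exceedances).} The event $M_1\ge M_0$ is the event $W\le b(\zeta_1-\zeta_0)$. Each Laplace tail beyond $u$ has mass $e^{-u}/2$, so
\[
\PP(M_1\ge M_0)\le\PP(W\le2bu)+\PP(\zeta_1>u)+\PP(\zeta_0<-u)\le2e^{-u}=\alpha\beta/2.
\]
The pairs $(M_0,M_i)$, $i\in[B]$, have the same law, whence $\E N\le B\alpha\beta/2$. Also $m\ge\alpha(B+1)/2$, because $\lfloor y\rfloor\ge y/2$ for $y\ge1$. Markov's inequality now yields
\[
\E_P[1-\test]=\PP(N\ge m)\le\frac{\E N}m\le\beta.
\]
Finally, $\alpha+\beta<1$ implies $L\ge\log2$. Thus $u\le2\log2+2L\le4L$, and \eqref{eq_upper} follows from \eqref{eq_signal} since $6\cdot2+8\cdot4=44$.
\end{proof}

\subsection{Proof for Theorem~\ref{th_lower}}

\begin{proof}
\textbf{Step 1 (Choosing the alternative).} For $\theta\in[0,1]$, draw $s\in\{-1,1\}^d$ with probability $2^{-d}(1+\theta s_1\cdots s_d)$. Put $X^j=x_0^j$ if $s_j=1$ and $X^j=0$ otherwise, and call the resulting law $P_\theta$. Since $d\ge2$, each sign is uniform, so $P_\theta^\otimes=P_0$. Summing over $s$ gives
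\[
\mu(P_\theta)-\mu(P_0)=\theta\bigotimes_{j=1}^d\frac{\psi^j(x_0^j)-\psi^j(0)}2.
\]
As $\|\psi^j(x_0^j)-\psi^j(0)\|^2\ge2\eta^j$, we obtain $\dHSIC(P_\theta)\ge\theta\,(2^{-d}\prod_j\eta^j)^{1/2}$. We take
\[
\theta:=\min\bigg\{1,\ \max\bigg\{\sqrt{\frac{\log(1/\alpha)}{2n}},\ \frac1{n\xi}\bigg\}\bigg\}.
\]

\textbf{Step 2 (Bounding the power).} Let $\phi\in\Phi$, and let $f(x)\in[0,1]$ be its rejection probability on input $x$. Write $\E_\theta$ for the expectation over $n$ i.i.d.\ rows from $P_\theta$, so that $\E_0f\le\alpha$. We claim that $\E_\theta f\le\alpha+1/2$. By the choice of $\theta$, one of two cases occurs.

\textbf{Case 1.} Suppose that $n\theta^2\le\frac12\log(1/\alpha)$. The likelihood ratio of the sample has second moment $(1+\theta^2)^n\le\alpha^{-1/2}$ under $P_0$. By the Cauchy--Schwarz inequality,
\[
(\E_\theta f)^2\le\alpha^{-1/2}\,\E_0f^2\le\sqrt\alpha\le\alpha+1/4\le(\alpha+1/2)^2.
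\]

\textbf{Case 2.} Suppose that $n\theta\xi\le1$. For neighbors $x$ and $\tilde x$, privacy gives $f(\tilde x)\ge e^{-\epsilon}(f(x)-\delta)$, so
\[
f(x)-f(\tilde x)\le1-e^{-\epsilon}+\delta\le\epsilon+\delta\le\xi.
\]
Draw a sample from $P_0$. In each row with $s_1\cdots s_d=-1$, flip $s_1$ independently with probability $\theta$. This produces a sample from $P_\theta$ and changes $n\theta/2$ rows on average. Hence $\E_\theta f\le\E_0f+n\theta\xi/2\le\alpha+1/2$.

Every $\phi\in\Phi$ therefore has type II error at least $1/2-\alpha>\beta$ against $P_\theta$. It follows that $\rho^*\ge\dHSIC(P_\theta)$, and Step~1 gives the stated bound.
\end{proof}

\section{Technical Lemmas}\label{app_lemmas}

\begin{lemma}[Two Expectations]\label{le_mean}
Suppose that \eqref{eq_bounded} holds.\\
(i) For every fixed array $x$ and uniform $\pi$, we have $\E\,T(x^\pi)\le\sqrt{K_0/n}$.\\
(ii) For every $P$, we have $\E\,T(\X)\ge\dHSIC(P)-d\sqrt{K_0/n}$.
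\end{lemma}

\begin{proof}
(i) If $n=1$ then $T=0$, so let $n\ge2$. Put $Z_i:=\bigotimes_j\psi^j(x^j_{\pi^j(i)})$ and $\nu:=\bigotimes_j\bar\psi^j$. Permuting a column preserves its mean, so $F(x^\pi)=n^{-1}\sum_i(Z_i-\nu)$. The columns are permuted independently, so $\E Z_i=\nu$.

Let $a_j\ge0$ be the average off-diagonal entry of the Gram matrix $(k^j(x_i^j,x_l^j))_{i,l}$. Since $2k^j(y,y')\le k^j(y,y)+k^j(y',y')$, the number $a_j$ is at most the average diagonal entry. It is therefore at most the average of all entries, which is $\|\bar\psi^j\|^2$. For $i\ne l$, the pairs $(\pi^j(i),\pi^j(l))$ are independent across $j$ and uniform over pairs of distinct indices. Thus
\[
\E\langle Z_i-\nu,Z_l-\nu\rangle=\prod_{j=1}^da_j-\prod_{j=1}^d\|\bar\psi^j\|^2\le0.
\]
Consequently,
\[
\big(\E\,T(x^\pi)\big)^2\le\E\|F(x^\pi)\|^2\le\frac1{n^2}\sum_{i=1}^n\E\|Z_i-\nu\|^2\le\frac1{n^2}\sum_{i=1}^n\E\|Z_i\|^2\le\frac{K_0}n.
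\]

(ii) The first term of $F(\X)$ has mean $\mu(P)$. The second is the average of $\bigotimes_j\psi^j(X^j_{i_j})$ over $(i_1,\dots,i_d)\in[n]^d$. The mean of each such tensor is the embedding of a probability measure, and it equals $\mu(P^\otimes)$ when the indices are distinct. The fraction $\gamma$ of tuples with a repeated index is at most $\binom d2/n$, so $\gamma\le\sqrt\gamma\le d/\sqrt{2n}$. By Jensen's inequality and \eqref{eq_diam},
\[
\E\,T(\X)\ge\|\E F(\X)\|\ge\dHSIC(P)-\gamma\sqrt{2K_0}\ge\dHSIC(P)-d\sqrt{K_0/n}.\qedhere
\]
\end{proof}

The last lemma is an elementary property of the Fisher--Yates shuffle \citep{Durstenfeld}.

\begin{lemma}[Permutations from Independent Swaps]\label{le_shuffle}
Let $J_1,\dots,J_n$ be independent swap indices, with $J_l$ uniform on $[l]$. Let $\tau_l$ exchange $l$ and $J_l$, and be the identity if they coincide. Then $\sigma:=\tau_n\circ\dots\circ\tau_1$ is a uniformly distributed permutation of $[n]$, and changing one $J_l$ changes $\sigma(i)$ for at most three values of $i$.
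\end{lemma}

\begin{proof}
The maps $\tau_1,\dots,\tau_{n-1}$ fix $n$, so $J_n=\sigma(n)$. Removing $\tau_n$ and repeating recovers every $J_l$ from $\sigma$. The $n!$ equally likely sequences thus give distinct permutations, and $\sigma$ is uniform. Replacing $J_l$ by $J_l'$ changes $\tau_l$ only on $\{l,J_l,J_l'\}$. It therefore changes $\sigma$ only on the preimage of this set under the bijection $\tau_{l-1}\circ\dots\circ\tau_1$.
\end{proof}

\end{appendices}

\end{document}
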